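# SUBQUADRATIC AND SUPERLINEAR COMMUNICATION BOUNDS FOR MINIMUM NORM SOLUTION OF LARGE SPLIT SYSTEMS OF NONSMOOTH MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a split system of $m$ convex minimization problems in $\mathbb R^d$ that has a solution in the unit ball. Each problem is held by its own agent, and the agents are linked to a coordinator. The aim is to find, with probability at least $2/3$, a point within $\varepsilon$ of every agent's solution set whose norm exceeds the minimum by at most $\varepsilon$. Up to logarithmic factors, cutting plane methods use $md$ projections and $md^2$ bits. We give an algorithm that uses $m\sqrt d$ projections and $md^{3/2}$ bits, up to logarithmic factors and an additive polynomial in $d/\varepsilon$. The number of projections is optimal up to logarithmic factors when $\varepsilon\le d^{-3/4}$, $m$ exceeds a fixed power of $d/\varepsilon$, and $d$ exceeds a fixed multiple of $\log m$. We also prove that, for large $d$, $m\ge d$ and $\varepsilon\le d^{-10}$, every protocol must exchange at least a constant times $md^{20/19}$ bits, whatever the agents compute locally. Thus, for large systems at this inverse-polynomial accuracy, the communication per agent is polynomially more than linear and polynomially less than quadratic in the dimension. Its exact exponent remains open.

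**MSC:** 90C25; 90C60; 68Q11

**Keywords:** Split system; Minimum norm; Communication complexity; Oracle complexity; Entropic barrier

## 1. Introduction

A basic task in convex optimization is to solve

$$\min_{x\in H}f(x),\tag{1.1}$$

where $f$ is a proper, convex and lower semicontinuous function on a real Hilbert space $H$. The proximal point algorithm [22] does so by repeated evaluation of $\mathrm{prox}_{\lambda f}$.

The *split system of minimization problem* (SSMP) of Gebrie and Wangkeeree [12] couples many problems of the form (1.1). It asks for

$$\bar x\in\bigcap_{i=1}^N\arg\min f_i\quad\text{such that}\quad A\bar x\in\bigcap_{j=1}^M\arg\min g_j,\tag{1.2}$$

where $A:H_1\to H_2$ is bounded and linear and all the functions are proper, convex and lower semicontinuous. Put $m=N+M$, $C_i=\arg\min f_i$ and $C_{N+j}=A^{-1}(\arg\min g_j)$. The solution set is $\Omega=\bigcap_{i=1}^mC_i$, and the minimum norm solution is $x^*=P_\Omega(0)$.

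**Definition 1.1.** A point $x$ is

(i) *$\varepsilon$-feasible* if $\operatorname{dist}(x,C_i)\le\varepsilon$ for every $i$;

(ii) an *$\varepsilon$-solution* if, in addition, $\|x\|\le\|x^*\|+\varepsilon$.

In finite dimension, $\varepsilon$-solutions converge to $x^*$ as $\varepsilon\to0$, by compactness.

Moudafi and Thakur [19] treated the case $N=M=1$ with step sizes that do not involve $\|A\|$. This was extended to systems in [12], and Gebrie, Taddele and Yimer [11] gave a self-adaptive method that converges strongly to $x^*$. Every iteration in [11] evaluates all $m$ proximal mappings, since it selects the largest residual among the $f_i$ and combines it with the residual of each $g_j$. If the functions are stored on different machines, every iterate must therefore be sent to every machine. For a large system this is the main expense, and a convergence theorem does not say how much of it is necessary.

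We measure this expense in the following settings.

**(A1)** $H_1=\mathbb R^d$ with $d\ge2$, $\Omega\ne\emptyset$, $\|x^*\|\le1$ and $0<\varepsilon\le1/2$.

**(A2)** In the *coordinator model*, agent $i$ knows $C_i$ and has a private link to the coordinator. At each step the coordinator chooses an agent and either sends a bit or requests one. A reply depends only on the agent's input, the history of its link and shared random bits. The coordinator gives the output. Computation is free, and the cost is the total number of bits.

**(A3)** In the *projection model*, a query $(i,x)$ returns $P_{C_i}x$, which is the proximal point of the indicator function of $C_i$. The cost is the number of queries.

**(A4)** Algorithms may be randomized and must succeed with probability at least $2/3$ on every instance. Costs are worst-case. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\mathcal L=\log(md/\varepsilon)$.

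Cutting plane methods consult every agent at $\tilde O(d)$ points. They use $\tilde O(md)$ projections and $\tilde O(md^2)$ bits; see Tsitsiklis and Luo [24] for the case of two machines. Carmon et al. [7] obtain $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ queries, which is better at low accuracy.

More is known for linear data with $b$-bit entries. Consistent linear systems cost $\tilde O(md+d^2b)$ bits [26]. Ghadiri et al. [13] solve well-conditioned linear programs with $\tilde O(md^{3/2}b+d^2b)$ bits, building on the interior point method of Lee and Sidford [17]. These methods work with the constraint matrix.

In the lower bounds of [2, 13, 26], the coefficient of $m$ is at most linear in $d$, apart from logarithms and the bit length. They leave open whether a few vectors per agent suffice for general convex constraints. The multi-round lower bounds of [4] restrict the operations that the machines may perform.

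**Question:** Must every member of a large split system be consulted about $d$ times? If not, can a polylogarithmic number of vectors per agent suffice, as it does for linear equations?

The answer to both parts is negative. Under (A1)–(A4) we prove the following results.

1. For arbitrary closed convex sets $C_i$, an $\varepsilon$-solution can be found with $\tilde O(m\sqrt d+\mathrm{poly}(d/\varepsilon))$ projections and $\tilde O(md^{3/2}+\mathrm{poly}(d/\varepsilon))$ bits (Theorem 3.2).
2. If $\varepsilon\le d^{-3/4}$, $m\ge d$ and $d$ exceeds a fixed multiple of $\log m$, then a constant times $m\sqrt{d/\log(md)}$ projections are necessary (Theorem 4.2).
3. If $d$ is large, $m\ge d$ and $\varepsilon\le d^{-10}$, then a constant times $md^{20/19}$ bits are necessary, with no restriction on the protocol (Theorem 4.5).

To our knowledge, the first result is the first subquadratic bound per agent for general convex sets at inverse-polynomial accuracy. The third appears to be the first randomized lower bound in which the coefficient of $m$ is polynomially superlinear in $d$.

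Several ingredients come from earlier work.

- The algorithm combines Clarkson's random sampling [9] with the entropic barrier [5], whose central path describes simulated annealing [1, 16]. Following a barrier path in the presence of a further nonsmooth term goes back at least to [23].
- The projection lower bound uses a Nemirovski chain [20]. Its links are placed at random indices as in [7], and it is protected by a set version of the wall of Bubeck et al. [6].
- The communication lower bound uses a Gaussian version of the density-restoring partition of Göös, Pitassi and Watson [14].

Section 2 collects the auxiliary results. Section 3 presents the algorithm and its analysis. Section 4 constructs the examples that give the two lower bounds.

## 2. Preliminary

Let $K\subset\mathbb R^D$ be a convex body. Put $\Lambda(\theta)=\log\int_Ke^{\langle\theta,z\rangle}dz$, and let $\mu_\theta$ be the probability measure on $K$ with density $e^{\langle\theta,z\rangle-\Lambda(\theta)}$. The *entropic barrier* of $K$ is the conjugate $\Phi=\Lambda^*$. Write $\|u\|_z^2=\langle\nabla^2\Phi(z)u,u\rangle$.

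**Lemma 2.1.** [5, 8, 21] *Let $z\in\operatorname{int}K$ and $\theta=\nabla\Phi(z)$. Then $\mu_\theta$ has mean $z$ and covariance $\nabla^2\Phi(z)^{-1}$. Moreover, $\Phi$ is a $D$-self-concordant barrier. In particular,*

$$\langle\nabla\Phi(z),u\rangle\le\sqrt D\,\|u\|_z,\qquad\langle\nabla\Phi(z),z'-z\rangle\le D\quad(z'\in K),\tag{2.1}$$

$$\langle\nabla\Phi(z')-\nabla\Phi(z),z'-z\rangle\ge\frac{\|z'-z\|_z^2}{1+\|z'-z\|_z}\quad(z'\in\operatorname{int}K).\tag{2.2}$$

**Lemma 2.2.** [18] *A real log-concave random variable with mean $0$ and variance $1$ has density at most $1$ and is positive with probability at least $1/e$.*

**Lemma 2.3.** [3, 10] *Suppose that $K$ contains a known unit ball and lies in the ball of radius $9$ about the origin. Let $\|\theta\|\le\kappa$ and $\zeta\in(0,1)$. Using $\mathrm{poly}(D,\kappa,1/\zeta)$ membership queries at rational points of polynomial length, one can generate a point that can be coupled with $Z\sim\mu_\theta$ so that the two are within $\zeta$ with probability at least $1-\zeta$.*

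**Lemma 2.4.** [25] *Let $\gamma$ be a probability measure on $\mathbb R^p$ and $\delta\in(0,1/2)$. There is a multiset of $O(p^2\delta^{-2}\log(p/\delta))$ points in the support of $\gamma$ whose uniform distribution differs from $\gamma$ by at most $\delta$ on every set $\{Q>0\}$, where $Q$ is a polynomial of degree at most two.*

**Lemma 2.5.** [15] *Suppose that each of $T$ successive events has conditional probability at least $1/2$ given the past. Then, with probability at least $1-e^{-T/8}$, more than $T/4$ of them occur.*

The remaining three lemmas are needed only for the communication lower bound.

**Lemma 2.6.** *For every integer $h\ge1$ there are $t_0,\dots,t_h\in[h,\sqrt2h^2]$ and real numbers $c_0,\dots,c_h$ with $\sum_l|c_l|\le4$ such that*

$$\Big|1-\sum_lc_le^{-t_l^2y}\Big|\le\min\{5,\ 4(2h^4y)^{h+1}\}\qquad(y\ge0).$$

*Proof.* Let the $t_l^2$ be the extreme points of the Chebyshev polynomial of degree $h$ on $[h^2,h^2+h^4]$. Let $c_l$ be the value at $0$ of the $l$th Lagrange basis polynomial. The signs of the $c_l$ alternate, so

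$$\sum_l|c_l|=\cosh\big(h\operatorname{arcosh}(1+2h^{-2})\big)\le\cosh2<4.$$

The identity $\sum_lc_lQ(t_l^2)=Q(0)$ holds for every polynomial $Q$ of degree at most $h$. Apply it to the Taylor polynomial of $s\mapsto e^{-sy}$ and bound the remainder. ∎

Let $B\in\mathbb R^{h\times q}$ have independent standard Gaussian entries. For a bounded function $b\ge0$ of $B$ and a subspace $F\subset\mathbb R^q$, put $b_F=\mathbb E[b\mid BP_F]$. We call $b$ *$k$-spread over $F$* if $b_{F'}\le e^hb_F$ almost surely whenever $F'\supset F$ and $\dim F'\le\dim F+k$. For functions of a Gaussian matrix $R\in\mathbb R^{p\times h}$, we apply these definitions to $R^{\top}$.

**Lemma 2.7.** *Let $0\le b\le1$, and let $r,k$ be positive integers. Then $b$ is the sum of a nonnegative remainder of mean at most $e^{-rh}$ and countably many nonnegative pieces, each of which is $k$-spread over a subspace of dimension at most $rk$.*

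*Proof.* Start with the remainder $u=b$ and run stages $j=r-1,\dots,0$. At the start of stage $j$ we require

$$u_{F'}\le e^{(j+1-r)h}\quad\text{whenever }\dim F'\le(j+1)k.\tag{2.3}$$

This holds for $j=r-1$. In stage $j$, run through a countable dense family of subspaces $F$ of dimension at most $jk$. For each one, remove from $u$ the piece $u\,\mathbf 1\{u_F>e^{(j-r)h}\}$. The indicator is a function of $BP_F$, so (2.3) shows that this piece is $k$-spread over $F$.

After the stage, $u_F\le e^{(j-r)h}$ on the dense family. The bound extends to all $F$ of dimension at most $jk$, because $F\mapsto u_F$ is continuous in $L^2$. This is (2.3) for the next stage, and for $j=0$ it gives $\mathbb Eu\le e^{-rh}$. ∎

**Lemma 2.8.** *Let $R\in\mathbb R^{p\times h}$ and $B\in\mathbb R^{h\times q}$ be independent standard Gaussian matrices. Let $\bar a(R)$ be $q$-spread over $G$, let $\bar b(B)$ be $1$-spread over $F$, and suppose that $0\le a\le\bar a$ and $0\le b\le\bar b$. For $\Xi\in\mathbb R^{p\times q}$, put $\Xi'=P_{G^\perp}\Xi P_{F^\perp}$ and $\sigma=\|\Xi'\|_{\rm op}$. If $\sigma>0$, then*

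$$\big|\mathbb E\,a(R)b(B)e^{\mathrm i\langle\Xi,RB\rangle}\big|\le(e^3/\sigma)^{h/2}\,\mathbb E\bar a\,\mathbb E\bar b.$$

*Proof.* Condition on $P_GR$ and $BP_F$. Then $\langle\Xi-\Xi',RB\rangle$ is a function of $R$ plus a function of $B$. Absorb the corresponding unimodular factors into $a$ and $b$.

The remaining phase $\langle R,\Xi'B^\top\rangle$ depends on $R$ only through $P_UR$, where $U\perp G$ is the range of $\Xi'$ and $\dim U\le q$. We may therefore replace $a$ by its conditional expectation given $P_{G+U}R$. This function has modulus at most $e^h\bar a_G$ and mean modulus at most $\bar a_G$, so its $L^2$ norm is at most $e^{h/2}\bar a_G$.

Let $B'$ be a conditionally independent copy of $B$, and let $u\perp F$ be a top right singular vector of $\Xi'$. Then

$$\begin{aligned}\mathbb E_R\big|\mathbb E_B\,b\,e^{\mathrm i\langle R,\Xi'B^\top\rangle}\big|^2&\le\mathbb E\,\bar b(B)\bar b(B')e^{-\|\Xi'(B-B')^\top\|_{\rm F}^2/2}\\&\le\mathbb E\,\bar b(B)\bar b(B')e^{-\sigma^2\|(B-B')u\|^2/2}\\&\le e^{2h}\bar b_F^2\,(1+2\sigma^2)^{-h/2}.\end{aligned}$$

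Apply the Cauchy–Schwarz inequality and remove the conditioning. ∎

## 3. Main result

The algorithm builds a barrier from a small random group of agents and never changes it. The other agents constrain only the point that moves along the central path. A few random points then reveal every agent that matters for the next step.

**Assumption 1:** The functions $\phi_1,\dots,\phi_m:\mathbb R^d\to[0,\infty)$ satisfy:

- **(C1)** each $\phi_i$ is convex and $1$-Lipschitz;
- **(C2)** $C_i=\{x:\phi_i(x)=0\}$;
- **(C3)** agent $i$ can compare $\phi_i(x)$ with a given number.

The choice $\phi_i=\operatorname{dist}(\cdot,C_i)$ is available in both (A2) and (A3).

Put $\psi_i(x)=\phi_i(x)+\frac\varepsilon2\|x\|$ and $D=d+1$. Write points of $\mathbb R^D$ as $z=(x,s)$, and let $\mathbf e$ be the last basis vector. Agent $i$ *rejects* $z$ if $\psi_i(x)>s$, and a *test* asks one agent whether it rejects one point. For $S\subset[m]=\{1,\dots,m\}$, let

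$$K_S=\{(x,s):\|x\|\le1,\ 0\le s\le8,\ \psi_i(x)\le s\text{ for all }i\in S\}.$$

Since $\psi_i\le3$ on the unit ball, every $K_S$ contains the unit ball centered at $(0,4)$. It also lies in the ball of radius $9$. Set

$$\beta_k=\tfrac1{16}\Big(1+\tfrac1{21\sqrt D}\Big)^k,\qquad\bar k=\min\{k:\beta_k\ge4D/\varepsilon^2\},$$

$$\kappa=D+8\beta_{\bar k},\qquad\zeta=\frac1{400\kappa},\qquad\nu=\lceil5\log(20m\bar k)\rceil.$$

Fix a $\zeta$-net $\mathcal G$ of the ball of radius $10$ with $\log|\mathcal G|=O(d\log(d/\varepsilon))$. Given a group $S_0\subset[m]$, let $\Lambda$, $\mu_\theta$ and $\Phi$ refer to $K=K_{S_0}$, and define

$$\Psi_{S,k}(\theta)=\Lambda(\theta)-\min_{z\in K_S}\langle\theta+\beta_k\mathbf e,z\rangle.$$

**Lemma 3.1.** *There is $J=\mathrm{poly}(d/\varepsilon)$, independent of $m$, $S_0$ and $S$, such that each of the following tasks needs at most $J$ tests and $J$ bits for each agent involved:*

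(i) *drawing an approximate sample of $\mu_\theta$, for $\|\theta\|\le\kappa$, as in Lemma 2.3;*

(ii) *computing the mean of such a $\mu_\theta$ within $\zeta$;*

(iii) *minimizing $\Psi_{S,k}$ within $\zeta^2$ over $\|\theta\|\le\kappa$, for $k\le\bar k$.*

*Tasks* (i) *and* (ii) *involve only $S_0$, and task* (iii) *involves only $S_0\cup S$. Tasks* (ii) *and* (iii) *each fail with probability at most $1/(20\bar k)$.*

*Proof.* A membership query for $K_S$ takes one test per agent of $S$. Thus (i) is Lemma 2.3. Averaging samples gives means to any inverse-polynomial accuracy, which proves (ii).

A subgradient of $\Psi_{S,k}$ at $\theta$ is the mean of $\mu_\theta$ minus a minimizer of $\langle u,\cdot\rangle$ on $K_S$, where $u=\theta+\beta_k\mathbf e$. Its norm is at most $18$. By (2.1), applied to $K_S$, the mean of the density proportional to $e^{-\tau\langle u,z\rangle}$ on $K_S$ minimizes $\langle u,\cdot\rangle$ within $D/\tau$. Approximate subgradients of any inverse-polynomial accuracy are therefore available at polynomial cost. The projected subgradient method gives (iii). ∎

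**Algorithm 1**

**Initialization:** Let $S_0$ consist of $\lceil J\log(20|\mathcal G|)\rceil$ agents drawn independently and uniformly. Put $\tilde\theta_0=-\beta_0\mathbf e$ and $k=0$.

**Step 1:** Draw $\nu$ independent approximate samples of $\mu_{\tilde\theta_k}$. Replace each sample $\tilde Z$ by a point of $\mathcal G$ within $\zeta$ of $\tilde Z-7\zeta\mathbf e$.

**Step 2:** Discard the points rejected by an agent of $S_0$. Send the remaining points to all agents.

**Step 3:** Let $S$ be the set of agents that reject at least one of them. If $|S|>\nu m/J$, stop and report failure.

**Step 4:** Find $\tilde\theta_{k+1}$ that minimizes $\Psi_{S,k+1}$ within $\zeta^2$ over $\|\theta\|\le\kappa$.

**Step 5:** Set $k:=k+1$. If $k<\bar k$, go to Step 1.

**Step 6:** Compute the mean of $\mu_{\tilde\theta_{\bar k}}$ within $\zeta$, and output its first $d$ coordinates $\hat x$.

**Theorem 3.2.** *Assume (A1) and Assumption 1. With probability at least $2/3$, the output of Algorithm 1 satisfies $\max_i\phi_i(\hat x)\le\varepsilon$ and $\|\hat x\|\le\|x^*\|+\varepsilon$. The algorithm uses*

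$$O(m\sqrt d\,\mathcal L^2)+\mathrm{poly}(d/\varepsilon)\mathcal L\ \text{ tests}\qquad\text{and}\qquad O(md^{3/2}\mathcal L^3)+\mathrm{poly}(d/\varepsilon)\mathcal L\ \text{ bits}.$$

*Proof.* Consider a point of $\mathcal G$ that is rejected by more than $m/J$ agents. It escapes rejection by $S_0$ with probability at most $1/(20|\mathcal G|)$. Hence, with probability at least $19/20$, the group $S_0$ rejects all such points, and Step 3 never reports failure. Fix such an $S_0$.

Let $z_k=(x_k,s_k)$ minimize $\Phi(z)+\beta_ks$ over $K_{[m]}$, and put $\theta_k=\nabla\Phi(z_k)$. Then

$$\langle\theta_k+\beta_k\mathbf e,z-z_k\rangle\ge0\qquad(z\in K_{[m]}).\tag{3.1}$$

Take $z=(x^*,\frac\varepsilon2\|x^*\|)$ and use (2.1) to get

$$s_k\le\tfrac\varepsilon2\|x^*\|+D/\beta_k.\tag{3.2}$$

By (3.1) and (2.1), $-8\beta_k\le\langle\theta_k,z-z_k\rangle\le D$ on $K_{[m]}$. This set contains a unit ball, so $\|\theta_k\|\le\kappa$.

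Divide (3.1) by $\beta_k$, take $z=z_{k+1}$, and add the same inequality with the two indices exchanged. We obtain

$$\langle\theta_{k+1}-\theta_k,z_{k+1}-z_k\rangle\le\frac1{21\sqrt D}\langle\theta_k,z_{k+1}-z_k\rangle.$$

For $r=\|z_{k+1}-z_k\|_{z_k}$, (2.1) and (2.2) now give $r^2/(1+r)\le r/21$, that is, $r\le1/20$. Thus $z_{k+1}$ lies in the interior of

$$\mathcal E_k=\{z:\|z-z_k\|_{z_k}\le1/10\}.$$

We show by induction that, outside the failure events counted below,

$$d_{\rm TV}(\mu_{\tilde\theta_k},\mu_{\theta_k})\le\zeta.\tag{3.3}$$

Every vertical fiber of $K$ is an interval $[a,8]$ with $0\le a\le3$. So the mean of $s$ under $\mu_{-\beta\mathbf e}$ is at least $4$ at $\beta=0$, and its derivative in $\beta$ is $-\operatorname{Var}(s)\ge-16$. The mean of $\mu_{-\beta_0\mathbf e}$ therefore has $s\ge3$ and belongs to $K_{[m]}$. It is the unconstrained minimizer of $\Phi+\beta_0s$. Hence $\theta_0=\tilde\theta_0$.

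Assume (3.3) for $k$, and let agent $i$ reject some point of $\mathcal E_k$. By convexity, it rejects an open half-space containing that point. Lemmas 2.1 and 2.2 show that it rejects $Z\sim\mu_{\theta_k}$ with probability at least $1/e-1/10>1/4$.

Couple $Z$ with one sample of Step 1, and let $Z'\in\mathcal G$ be the resulting point. With probability at least $1-2\zeta$ we have $\|Z'-Z+7\zeta\mathbf e\|\le2\zeta$. Every function $\psi_j(x)-s$ is $3$-Lipschitz, so its value at $Z'$ then exceeds its value at $Z$ by an amount in $[\zeta,13\zeta]$. In particular, agent $i$ rejects $Z'$ if it rejects $Z$.

The point $Z'$ is then discarded only if $Z$ is within $13\zeta$ of the bottom of its fiber. The conditional density on a fiber is at most $\kappa+1$. So each sample puts $i$ into $S$ with probability at least

$$\tfrac14-2\zeta-13\zeta(\kappa+1)\ge\tfrac15.$$

Except with probability $me^{-\nu/5}\le1/(20\bar k)$, all such agents are in $S$. Then $K_S\cap\mathcal E_k=K_{[m]}\cap\mathcal E_k$.

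Consequently, $z_{k+1}$ is a local, and hence global, minimizer of $\Phi+\beta_{k+1}s$ on $K_S$. It therefore minimizes $\langle\theta_{k+1}+\beta_{k+1}\mathbf e,\cdot\rangle$ on $K_S$. For every $\theta$ this gives

$$\Psi_{S,k+1}(\theta)-\Psi_{S,k+1}(\theta_{k+1})\ge\Lambda(\theta)-\Lambda(\theta_{k+1})-\langle\theta-\theta_{k+1},z_{k+1}\rangle=\mathrm{KL}(\mu_{\theta_{k+1}}\|\mu_\theta).$$

Step 4 and Pinsker's inequality yield (3.3) for $k+1$.

The total probability of failure is at most $1/5$. Otherwise (3.3) gives $\|\hat x-x_{\bar k}\|\le19\zeta$, and (3.2) gives

$$\max_i\phi_i(\hat x)+\tfrac\varepsilon2\|\hat x\|\le s_{\bar k}+38\zeta\le\tfrac\varepsilon2\|x^*\|+\tfrac{\varepsilon^2}2.$$

Both assertions about $\hat x$ follow.

Finally, $\bar k=O(\sqrt d\,\mathcal L)$ and $\nu=O(\mathcal L)$. Step 2 sends at most $\nu\bar k$ points, of $O(d\mathcal L)$ bits each, to every agent. The work with $S$ costs at most $J|S|\le\nu m$ per iteration. The work with $S_0$ costs $O(J|S_0|\nu\bar k)$ in all. Adding these amounts proves the bounds. ∎

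**Remark 3.3.** **(i)** If $\phi_i=\operatorname{dist}(\cdot,C_i)$, then $\hat x$ is an $\varepsilon$-solution and a test costs one projection. If $\|A\|\le1$, one may instead use $\phi_{N+j}(x)=\operatorname{dist}(Ax,\arg\min g_j)$, which measures the error in $H_2$.

**(ii)** Suppose that $\operatorname{dist}(x,\Omega)\le\chi\max_i\phi_i(x)$ for $\|x\|\le2$. Since $\langle x^*,y-x^*\rangle\ge0$ on $\Omega$,

$$\|\hat x-x^*\|^2=\|\hat x\|^2-\|x^*\|^2-2\langle x^*,\hat x-x^*\rangle\le(3+2\chi)\varepsilon.$$

## 4. Worst-case examples

In both examples $A=I$, and the $f_i$ and $g_j$ are indicator functions. The lower bounds hold even if only an $\varepsilon$-feasible point is required.

### 4.1. The number of projections

**Example 4.1.** Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors, let $\mathbb B$ be the unit ball, and put $\delta^2=1/(8T^2)$. Define

$$V_t=\operatorname{conv}(\delta\mathbb B\cup\{v_1,\dots,v_t\}),\qquad Q_s=\{x:\langle v_s-v_{s-1},x\rangle\ge-2\delta^2\}.$$

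Choose distinct indices $i_2,\dots,i_T$ uniformly from $\{2,\dots,m\}$. Put $C_1=\{x:\langle v_1,x\rangle\ge1/T\}$ and $C_{i_s}=V_T\cap Q_s$. Let $C_i=V_T$ for all other $i$. The point $T^{-1}\sum_sv_s$ belongs to every set, so (A1) holds after a dilation by $\sqrt T$.

**Theorem 4.2.** *Let $T$ be an integer with $20\le T\le m/4$ and $32T^2\log(md)\le d$, and let $\varepsilon\le T^{-3/2}/8$. Under (A1), (A3) and (A4), finding an $\varepsilon$-feasible point requires more than $m(T-1)/16$ projections.*

*Proof.* We work before the dilation, where the required accuracy is $\delta^2$. Suppose that an algorithm makes at most $m(T-1)/16$ queries. Run it against the following simulated oracle, whose state $t$ starts at $1$.

A query to $i_{t+1}$ first increases $t$ by one. A query to $1$ is answered by projection onto $C_1$. A query to $i_s$ with $s\le t$ is answered by projection onto $V_t\cap Q_s$. Every other query is answered by projection onto $V_t$.

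Let $x$ be a query of one of the last two kinds, with answer $y$. Since $0$ is interior to $V_t$ and $Q_s$, we have $x-y=u+u'$. Here $u$ is normal to $V_t$ at $y$, and $u'$ is zero or normal to the half-space in use. Also, $y=y'+\sum_{s\le t}a_sv_s$ with $\|y'\|\le\delta$.

Given the simulation so far, each $v_s$ with $s>t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By concentration on the sphere, except with probability $4Te^{-d\delta^2/4}$,

$$|\langle v_s,u\rangle|\le\delta\|u\|,\qquad|\langle v_s,y\rangle|=|\langle v_s,y'\rangle|\le\delta^2\qquad(s>t).\tag{4.1}$$

Because $\delta\mathbb B\subset V_t$, we have $\langle u,y\rangle\ge\delta\|u\|$. So (4.1) implies that $u$ is normal to $V_T$ at $y$, and that $y\in Q_s$ for $s\ge t+2$. The simulated answer is then the true projection.

Apply the same argument to the projection of the output $\hat x$ onto $V_t$. There are at most $mT/8$ projections in all. Hence (4.1) holds for all of them except with probability $\frac12mT^2e^{-d/(32T^2)}\le1/64$.

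On entering state $t<T$, the index $i_{t+1}$ is uniform among at least $m/2$ agents. It is missed by the next $m/4$ queries with probability at least $1/2$. By Lemma 2.5, the final state is $T$ with probability at most $e^{-19/8}$.

If the final state is less than $T$ and $\hat x$ is $\delta^2$-feasible, then (4.1) gives $\langle v_T,\hat x\rangle\le2\delta^2$. On the other hand, adding the half-space constraints gives

$$\langle v_T,\hat x\rangle\ge\frac1T-T(2+\sqrt2)\delta^2>\frac1{2T}.$$

These inequalities are incompatible. The probability of success is therefore at most $1/64+e^{-19/8}<2/3$. ∎

### 4.2. The number of bits

Example 4.1 is easy in the coordinator model, because an agent that holds a link of the chain can see this and announce it. In the next example, an agent cannot tell from its own data whether it holds a link.

**Example 4.3.** Let $T$ be large, and put $\ell=\lceil\log T\rceil$ and

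$$n=T^7\ell^3,\quad q=2n,\quad p=T^{11}\ell^5,\quad h=T^{19},\quad\alpha=h^{-3},\quad\eta=\frac p{32T},\quad L=c_*T^9\ell^4.$$

The absolute constant $c_*$ is fixed in the proof of Lemma 4.4. Asymptotic notation refers to $T\to\infty$. Note that $pq\log h=o(h)$ and $L=o(p/T^2)$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$ conditioned on $\sqrt p/2\le\|w\|\le2\sqrt p$. Let $W$ be the multiset given by Lemma 2.4 with $\delta=e^{-2L}$, so that $|W|\le e^{5L}$.

Call $X\in\mathbb R^{p\times q}$ *quiet* if $|\langle w,Xe_j\rangle|\le\eta/4$ for all $w\in W$ and all $j$. Suppose that $X$ has independent centered Gaussian rows and that its entries have variance at most $1$. Then it fails to be quiet with probability at most

$$2q|W|e^{-\eta^2/(128p)}=o(1/T).\tag{4.2}$$

The variables are $x_0,\dots,x_T\in\mathbb R^n$ and $z\in\mathbb R^{\bar h}$, where $\bar h=h+(T-1)(p+q)$. Their total dimension is at most $2h$. Write $y_s=(x_{s-1},x_s)\in\mathbb R^q$. Independently choose

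- uniform indices $j_0,\dots,j_T\in[n]$;
- distinct uniform indices $i_1,\dots,i_T\in\{2,\dots,m\}$;
- standard Gaussian matrices $B_1,\dots,B_T\in\mathbb R^{\bar h\times q}$.

Put $v_s=(-e_{j_{s-1}},e_{j_s})/\sqrt2$. The first set is

$$C_1=\Big\{(x,z):\text{every }x_s\text{ is a probability vector},\ x_0=e_{j_0},\ z=\sum_{t=1}^TB_ty_t\Big\}.$$

Every other agent has its own independent standard Gaussian matrices $R_1,\dots,R_T\in\mathbb R^{p\times\bar h}$ and its own hidden matrices $X_1,\dots,X_T\in\mathbb R^{p\times q}$. Its input consists of the $R_s$ and the matrices

$$Y_{st}=R_sB_t+\alpha\mathbf 1_{\{s=t\}}X_s.$$

Its set is the polyhedron defined by

$$\Big\langle w,\sum_tY_{st}y_t-R_sz\Big\rangle\ge-\alpha\eta\qquad(w\in W,\ 1\le s\le T).\tag{4.3}$$

Under the *ordinary law*, the $X_s$ are independent standard Gaussian matrices conditioned to be quiet. Agent $i_s$ follows a *special law*, which differs only in that

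$$X_s=X'+2^{-1/2}\,\bar w\,v_s^\top.$$

Here $\bar w$ is uniform in $W$, and $X'$ has independent rows with law $N(0,I-\frac12v_sv_s^\top)$, conditioned to be quiet. All the remaining agents follow the ordinary law.

On $C_1$, inequality (4.3) reads $\langle w,X_sy_s\rangle\ge-\eta$. The point of $C_1$ with $x_s=e_{j_s}$ for all $s$ has $\langle v_s,y_s\rangle=0$, so it is feasible.

Conversely, let a point of $C_1$ satisfy (4.3) for the special agents with error at most $\alpha\eta/2$. Taking $w=\bar w$ gives

$$(x_s)_{j_s}-(x_{s-1})_{j_{s-1}}\ge-\frac{4\eta}{\|\bar w\|^2}\ge-\frac1{2T}.$$

Summing over $s$, we obtain

$$(x_T)_{j_T}\ge1/2.\tag{4.4}$$

The next lemma treats one agent and one link of the chain. It says that $T^2h$ bits exchanged before $v_s$ is known, followed by $h$ bits afterwards, do not distinguish the two laws.

**Lemma 4.4.** *Let $R\in\mathbb R^{p\times h}$ and $B\in\mathbb R^{h\times q}$ be standard Gaussian matrices, and let $v$ have the law of $v_1$, all independent. Put*

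$$Y=RB+\alpha X,\qquad X=X'+2^{-1/2}wv^\top.$$

*Given $v$, the matrix $X'$ has independent rows with law $N(0,\Sigma)$, where $\Sigma=I-\frac12vv^\top$, and $X',w,R,B$ are independent. Let $w$ be standard Gaussian under $\mathbb P_0$ and uniform in $W$ under $\mathbb P_1$. Consider*

$$\Pi=\sum_\pi a_\pi(R)b_\pi(B)\sum_{\pi'}a_{\pi\pi'}(R)b_{\pi\pi'}(B),$$

*where $\pi$ takes at most $5^{T^2h}$ values and, for each $\pi$, the index $\pi'$ takes at most $5^h$ values. All factors take values in $[0,1]$ and may depend on $Y$, but only $a_{\pi\pi'}$ and $b_{\pi\pi'}$ may depend on $v$. Suppose that $\sum_\pi a_\pi b_\pi\le1$ and $\sum_{\pi'}a_{\pi\pi'}b_{\pi\pi'}\le1$ everywhere. Then, uniformly in $\Pi$,*

$$\mathbb E_0\Pi-\mathbb E_1\Pi\le o(1/T).$$

*Proof.* **Step 1: Reduction to spread pieces.** Put $r=2T^2$ and $\rho=1/(T^2\ell)$. For each value of $Y$, apply Lemma 2.7 to $a_\pi$ with $k=q$ and to $b_\pi$ with $k=1$. The pieces $\bar a$ and $\bar b$ are spread over subspaces $G$ and $F$ with $\dim G\le rq$ and $\dim F\le r$.

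We delete three nonnegative parts of $\Pi$. This cannot increase $\mathbb E_1\Pi$, and we check that it lowers $\mathbb E_0\Pi$ by only $o(1/T)$.

First, delete the part where $Y\notin\mathcal Q=[-h^2,h^2]^{p\times q}$. Its probability is $o(1/T)$ by Chebyshev's inequality.

Second, delete all terms that contain a remainder. Under $\mathbb P_0$, the density of $Y$ given $R,B$ is at most $\alpha^{-pq}$. These terms therefore contribute at most

$$(2h^2/\alpha)^{pq}\cdot2\cdot5^{T^2h}e^{-2T^2h}=o(1/T).$$

Third, delete the terms with $\|P_Fv\|>\rho$. Under $\mathbb P_0$ the matrix $X$ is standard Gaussian whatever $v$ is, so $v$ is independent of $(Y,R,B)$. Also $\mathbb Evv^\top\preceq I/n$. By Markov's inequality, these terms contribute at most $r/(n\rho^2)=2/(T\ell)$.

Fix $v$ from now on. What remains has the form $\sum_\omega a_\omega(R)b_\omega(B)\le1$. Each index $\omega$ has pieces $\bar a\ge a_\omega$ and $\bar b\ge b_\omega$, with subspaces $G$ and $F$. Put $m_\omega=\mathbb E\bar a\,\mathbb E\bar b$, where $Y$ is held fixed as a parameter. Then $\sum_\omega m_\omega\le5^h$.

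At a further cost $o(1/T)$, replace the Gaussian law of $w$ by $\gamma$. Let $\Delta$ be the density of $\alpha X$ for $w\sim\gamma$ minus its density for $w$ uniform in $W$. It remains to bound

$$\int_{\mathcal Q}\sum_\omega\mathbb E\big[a_\omega(R)b_\omega(B)\Delta(Y-RB)\big]\,dY.\tag{4.5}$$

**Step 2: Adding noise.** Let $t_l$ and $c_l$ be as in Lemma 2.6, and put $v'=P_{F^\perp}v$. Define $\Delta_{\omega,l}$ in the same way as $\Delta$, with $X$ replaced by

$$X+t_l(P_{G^\perp}\xi)\,v'^\top,\tag{4.6}$$

where $\xi\in\mathbb R^p$ is an independent standard Gaussian vector. With $\Xi'=P_{G^\perp}\Xi P_{F^\perp}$, the Fourier transform of $\Delta-\sum_lc_l\Delta_{\omega,l}$ is

$$\hat\Delta(\Xi)\Big(1-\sum_lc_le^{-\alpha^2t_l^2\|\Xi'v\|^2/2}\Big).$$

If $\|\Xi'\|_{\rm op}\le e^{13}$, the bracket has modulus at most $4(e^{26}h^{-2})^{h+1}\le e^{-5h}$. Otherwise it has modulus at most $5$, and Lemma 2.8 gives

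$$\big|\mathbb E\,a_\omega b_\omega e^{\mathrm i\langle\Xi,RB\rangle}\big|\le e^{-5h}m_\omega.$$

Since $\Sigma\succeq I/2$, we have $|\hat\Delta(\Xi)|\le2e^{-\alpha^2\|\Xi\|_{\rm F}^2/4}$, whose integral is at most $e^{o(h)}$. The volume of $\mathcal Q$ is also $e^{o(h)}$. By Fourier inversion, replacing $\Delta$ by $\sum_lc_l\Delta_{\omega,l}$ changes (4.5) by at most

$$5^he^{-5h+o(h)}=o(1/T).$$

**Step 3: A majorant independent of $\omega$ and $Y$.** Fix $l$ and write $t=t_l$. Put

$$\Sigma'=\Sigma+t^2v'v'^\top,\qquad\Sigma_1=\Sigma'+vv^\top/\rho.$$

Use an orthonormal basis of $\mathbb R^p$ adapted to $G$. Given $w$, the rows of (4.6) are independent Gaussian vectors with means $2^{-1/2}w_jv$. Their covariance is $\Sigma$ for rows in $G$ and $\Sigma'$ for rows in $G^\perp$.

We use the elementary inequality

$$x^\top(S+\lambda uu^\top)^{-1}x\le(x-cu)^\top S^{-1}(x-cu)+c^2/\lambda,\tag{4.7}$$

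valid for $S\succ0$, $\lambda>0$ and $c\in\mathbb R$. Since $\|v-v'\|\le\rho$ and $t\ge1/\rho$, it gives $v^\top\Sigma'^{-1}v\le2\rho^2+t^{-2}\le3\rho^2$. Hence

$$\frac{\det\Sigma_1}{\det\Sigma'}\le1+3\rho,\qquad\frac{\det\Sigma'}{\det\Sigma}\le1+4h^4.$$

Fix an $h^{-6}$-net of the unit ball of $\mathbb R^q$ with at most $(3h^6)^q$ points. Choose $v''$ in the net nearest to $v'$, and put

$$\Sigma_2=\Sigma+t^2v''v''^\top+vv^\top/\rho+2t^2h^{-6}I.$$

Then $\Sigma_1\preceq\Sigma_2\preceq(1+16h^{-2})\Sigma_1$. For $S\in\{\Sigma,\Sigma'\}$, inequality (4.7) shows that the density of $N(cv,S)$ is at most

$$(\det\Sigma_2/\det S)^{1/2}e^{\rho c^2/2}$$

times the density of $N(0,\Sigma_2)$.

Let $\Gamma_{v''}$ be the density of a matrix with independent $N(0,\Sigma_2)$ rows. It does not depend on the choice of basis in $\mathbb R^p$. Multiplying over the rows, we find that for $\|w\|\le2\sqrt p$ the density of (4.6) given $w$ is at most

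$$\Gamma:=2(1+3\rho)^{p/2}(1+4h^4)^{rq/2}e^{\rho p}\sum_{v''}\Gamma_{v''},$$

where the sum runs over the net. The function $\Gamma$ depends on neither $\omega$ nor $Y$. The quantities $\rho p$, $rq\log h$ and $q\log h$ are all $O(T^9\ell^4)$. We can therefore fix $c_*$ so that $\int\Gamma\le e^L$.

**Step 4: Comparing the two laws of $w$.** At any fixed point, the density of (4.6) given $w$ is the exponential of a quadratic polynomial in $w$. On the support of $\gamma$ it is bounded by $\Gamma$. Integrate the estimate of Lemma 2.4 over its level sets. It follows that its averages over $\gamma$ and over $W$ differ by at most $e^{-2L}\Gamma$.

After rescaling by $\alpha$, we have $|\Delta_{\omega,l}|\le\Gamma_l$, where $\int\Gamma_l\le e^{-L}$ and $\Gamma_l$ depends on neither $\omega$ nor $Y$. Since $\sum_\omega a_\omega b_\omega\le1$, the quantity (4.5) is at most

$$o(1/T)+\sum_l|c_l|\int\mathbb E\,\Gamma_l(Y-RB)\,dY\le o(1/T)+4e^{-L}.$$

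This proves the lemma. ∎

**Theorem 4.5.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $m\ge d\ge d_0$ and $\varepsilon\le d^{-10}$. Under (A1), (A2) and (A4), every protocol that finds an $\varepsilon$-feasible point exchanges at least $c\,m\,d^{20/19}$ bits. This holds even when all the sets are polyhedra.*

*Proof.* Take $T=\lfloor(d/2)^{1/19}\rfloor$ in Example 4.3, and set the unused coordinates to zero. Give $j_0$ and $B_1,\dots,B_T$ to the coordinator free of charge.

With probability $1-o(1)$, all entries of the $B_t$ and of the special agents' inputs are at most $h^2$ in modulus. The feasible point found in Example 4.3 then has norm at most $h^3$, and the left sides of (4.3) for the special agents are $h^4$-Lipschitz. Shrink the instance by the factor $h^3$, so that (A1) holds. If an $\varepsilon$-feasible output is projected onto $C_1$ and the scaling is undone, the result satisfies (4.4).

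Suppose that the protocol uses at most $Thm/16$ bits. Fixing its random bits, we obtain a deterministic protocol that achieves (4.4) with probability at least $2/3-o(1)$. We show that this probability is at most $1/8+o(1)$.

Count time in bits. Let $\tau_0=0$. Let $\tau_s$ be the first time at which the link of $i_s$ has carried $h$ bits since $\tau_{s-1}$, with $\tau_s=\infty$ if there is no such time.

Given the $B_t$ and all the indices, the agents' inputs are independent. Define an auxiliary law $\mathbb Q$ of the run by generating each reply from its conditional law given the history of its link. For agent $i_s$, use the ordinary law up to time $\tau_s$ and the special law afterwards. For the other agents, always use the ordinary law. Replies after histories of probability zero are defined arbitrarily.

Consider the event that an input of $i_s$ is consistent with its link history up to $\tau_s$, or up to the end if $\tau_s=\infty$. Let $\lambda_s$ be the ratio of the special to the ordinary probability of this event. On runs of positive $\mathbb Q$-probability, the true probability equals the $\mathbb Q$-probability times $\prod_s\lambda_s$. Thus the true law $\mathbb P$ of the run, the $B_t$ and the indices satisfies

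$$d_{\rm TV}(\mathbb P,\mathbb Q)\le\sum_{s=1}^T\mathbb E_{\mathbb Q}(1-\lambda_s)_+.\tag{4.8}$$

Fix $s$. Under $\mathbb Q$, the run up to $\tau_{s-1}$ is independent of $v_s$. Given $i_1,\dots,i_{s-1}$, it is also independent of $i_s$. At most $m/(16T)$ links carry more than $T^2h$ bits, and $i_s$ is uniform among at least $m/2$ agents. So the link of $i_s$ exceeds this amount by time $\tau_{s-1}$ with probability at most $1/(8T)$.

Now form a two-party test. One party is agent $i_s$. The other knows the $B_t$ and simulates everyone else according to $\mathbb Q$. The first phase lasts until $\tau_{s-1}$ and the second until $\tau_s$; either phase stops early if the protocol ends. The second party learns $v_s$ after the first phase. It accepts if the first phase used at most $T^2h$ bits on the link, the link history has positive ordinary probability, and $\lambda_s<1$. By the definition of $\lambda_s$,

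$$\mathbb E_{\mathbb Q}(1-\lambda_s)_+\le\frac1{8T}+\Pr\nolimits_{\rm ordinary}(\text{accept})-\Pr\nolimits_{\rm special}(\text{accept}).\tag{4.9}$$

To apply Lemma 4.4, condition on $B_t$ and on this agent's $R_t$ and $X_t$, for all $t\ne s$. Let $U\subset\mathbb R^{\bar h}$ be spanned by the columns of these $B_t$ and the rows of these $R_t$. Condition also on $R_sP_U$ and $P_UB_s$. These data have the same distribution under both laws and are independent of $v_s$. They determine every $Y_{tt'}$ except $Y_{ss}$.

Almost surely $\dim U^\perp=h$. The components $R$ and $B$ of $R_s$ and $B_s$ in $U^\perp$ are independent standard Gaussian matrices. Up to a known matrix, $Y_{ss}$ equals $Y=RB+\alpha X_s$.

For fixed $Y$ and $v_s$, the probability of any link history is a function of $R$ times a function of $B$. There are at most $5^k$ histories of at most $k$ bits, counting the direction of each bit. The probability of acceptance therefore has the form required in Lemma 4.4. By (4.2), dropping the conditioning on quietness in the law of $X_s$ costs $o(1/T)$. Hence (4.8) and (4.9) give

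$$d_{\rm TV}(\mathbb P,\mathbb Q)\le1/8+o(1).$$

It remains to study the run under $\mathbb Q$. Between $\tau_{s-1}$ and $\tau_s$, agent $i_s$ behaves like an ordinary agent. In the first $hm/4$ bits after $\tau_{s-1}$, at most $m/4$ links carry $h$ bits. So, given the past and $\tau_{s-1}<\infty$, we have $\tau_s-\tau_{s-1}>hm/4$ with probability at least $1/2$. Lemma 2.5 and the bound $Thm/16$ on the cost give

$$\mathbb Q(\tau_T<\infty)\le e^{-T/8}.$$

Before $\tau_T$, the run does not depend on $j_T$. A probability vector has at most two coordinates that are at least $1/2$. Thus (4.4) has $\mathbb Q$-probability at most $e^{-T/8}+2/n$, and $\mathbb P$-probability at most $1/8+o(1)$.

This contradiction shows that the cost exceeds $Thm/16=mT^{20}/16$, which proves the theorem. ∎

**Remark 4.6.** **(i)** Let $\varepsilon\le d^{-3/4}$, let $m$ exceed a sufficiently large fixed power of $d/\varepsilon$, and let $d$ exceed a sufficiently large fixed multiple of $\log m$. Theorem 3.2 and Theorem 4.2, with the largest admissible $T$, show that the optimal number of projections is $\tilde\Theta(m\sqrt d)$.

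**(ii)** The polyhedra in Example 4.3 are described by superpolynomially many inequalities. Theorem 4.5 makes no claim about linear programs with only polynomially many inequalities per agent.

## Conclusions

For a consistent split system with sufficiently many members, an approximate minimum norm solution can be found with $\tilde O(\sqrt d)$ projections per member on average, in place of the $\tilde O(d)$ used by cutting planes. This order is optimal in the range of Remark 4.6(i). At accuracy $\varepsilon=d^{-10}$, with $m$ a sufficiently large fixed power of $d$, the optimal communication per agent lies between $d^{20/19}$ and $d^{3/2}$, up to constant and logarithmic factors. We have not determined the exponent within this interval. The additive polynomial in Theorem 3.2 has not been optimized, and no practical efficiency is claimed for Algorithm 1.
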